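\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exl}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}

\title{Existence of optimal pairs on Riemannian manifolds under a Cesari
property with exceptional sets of small width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of optimal pairs for state-constrained control problems
on a complete Riemannian manifold, with measurable data satisfying standard
growth and endpoint conditions. The Cesari-type property of Deng and Zhang may
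fail on an arbitrary open set $\OO$ of velocities, provided that it is restored
by deleting subsets of space-time of arbitrarily small width. The width measures
the time spent in a set by curves whose velocities stay in a convex part of
$\OO$. This condition is sharp in the following sense. Fix countably many Borel
coefficients, and consider the admissible problems in which the Cesari-type
property fails only at velocities in $\OO$ and only through downward jumps of
these coefficients. All these problems have optimal pairs if and only if each
coefficient is lower semicontinuous outside sets of arbitrarily small width. Two
examples with exact thresholds are given.
\end{abstract}

\section{Introduction}

Let $(M,g)$ be a connected, complete Riemannian manifold of dimension $n$, with
tangent bundle $TM$, inner product $\langle\cdot,\cdot\rangle$ and norm
$|\cdot|$. Fix $T>0$, a metric space $U$, a map $f:[0,T]\times M\times U\to TM$
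with $f(t,x,u)\in T_xM$, a set-valued map $\Gamma:[0,T]\times M\to2^U$, and sets
$Q\subseteq M$ and $S\subseteq M\times M$. We study the control system
\begin{equation}\label{se}
\dot y(t)=f(t,y(t),u(t)),\quad\text{a.e. }t\in[0,T],
\end{equation}
under the constraints
\begin{equation}\label{cons}
u(t)\in\Gamma(t,y(t))\ \text{a.e.},\qquad y(t)\in Q\ \ \forall\,t\in(0,T),
\qquad (y(0),y(T))\in S.
\end{equation}
Let $f^0:[0,T]\times M\times U\to\R$ and $h:M\times M\to\R$. The set
$\mathcal P_{ad}$ of admissible pairs consists of those $(u(\cdot),y(\cdot))$
for which $u(\cdot)$ is measurable, $y(\cdot)$ is absolutely continuous,
\eqref{se} and \eqref{cons} hold, and $f^0(\cdot,y(\cdot),u(\cdot))$ is
integrable. The problem is the following.
\begin{description}
\item[(P)] Minimize over $\mathcal P_{ad}$ the cost
\[
J(u(\cdot),y(\cdot))=\int_0^Tf^0(t,y(t),u(t))\,dt+h(y(0),y(T)).
\]
\end{description}
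A minimizer is called an \emph{optimal pair}.

In Euclidean spaces, the existence theory for (P) rests on the property
introduced by Cesari \cite{Ces66}; see also \cite{Bal,Ber,Ces83}. Deng and Zhang
\cite{DZ} formulated this property on manifolds by means of parallel
translation. Their existence theorem \cite[Theorem 2.1]{DZ} assumes it at every
point of $Q$. It also assumes that $f$ is Lipschitz, $f^0$ is lower
semicontinuous and $\Gamma$ is continuous in the state.

The Cesari property combines two requirements on the set $\E(t,x)$ of available
costs and velocities: it must be convex, and it must depend upper
semicontinuously on $x$. Much work has gone into removing the first requirement.
For instance, Coron, Deng and Zhang \cite{CDZ} recently replaced it by a
Palais--Smale condition, for problems in $\R^n$ without state constraints and
with data of class $C^1$ in the state.

This paper concerns the second requirement, which excludes many heterogeneous
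media. One can hope to weaken it because the classical lower closure argument
does not use the fact that the velocity is the derivative of the state. Indeed,
De Giorgi, Buttazzo and Dal Maso \cite{DBD} showed that an autonomous convex
variational integral with a \emph{scalar} state can be lower semicontinuous when
its integrand is only measurable in the state, under conditions at zero
velocity. Ambrosio \cite{Amb} extended their result in several directions. For
vector states, Amar, Bellettini and Venturini \cite{ABV} represented relaxed
functionals on curves as integrals, Bressan \cite{Bre} used directional
continuity in the theory of differential inclusions, and Bressan and Hong
\cite{BH} treated control systems which are regular on each piece of a
stratification.

Our purpose is to determine which discontinuities in the state an existence
theorem for (P) can allow. The contributions are as follows.

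First, Theorem \ref{eth} gives an optimal pair for measurable data under
standard growth and endpoint conditions and a new condition (B4). This condition
lets the Cesari-type property fail on any open set $\OO$ of velocities. In
return, the property must hold after sets of arbitrarily small $\OO$-width are
deleted from $[0,T]\times M$. No smooth structure is imposed on $\OO$ or on the
discontinuities, and trajectories need not cross the latter transversally. The
theorem of Deng and Zhang is contained in the case $\OO=\emptyset$.

Second, Theorem \ref{nth} shows that the width is exactly the right measure of
smallness. For every $\OO$, it characterizes the Borel coefficients whose
discontinuities never destroy existence, among the problems which have the
Cesari-type property at velocities outside $\OO$. Proposition \ref{ver} links
this characterization to (B4) through the Hamiltonian. The necessity concerns a
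class of problems, since a single problem may of course have an optimal pair
without satisfying (B4). To our knowledge, both theorems are new even for
$M=\R^n$.

Third, the results give exact thresholds in concrete media. In Example
\ref{sponge}, the Cesari-type property fails on a Sierpi\'nski sponge, and
optimal pairs exist for all constraints and endpoint costs if and only if the
relative sizes of the holes are summable.

The main idea is that the velocities at which a rough medium can beat a given
affine bound on the cost form a \emph{convex} subset of $\OO$. We apply
F.~Riesz's rising sun argument to the accumulated gain over this bound. At the
times when the gain sets a record, a trajectory coincides with a curve whose
velocities stay near that convex set. Only these times matter, and the width
controls them.

Several tools come from elsewhere. Our width adapts that of Alberti, Cs\"ornyei
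and Preiss \cite{ACP}. Deleting small sets of states goes back to
\cite{DBD,Amb}, and the localization at a Lebesgue point follows the blow-up
method of \cite{FM}. The duality argument for Theorem \ref{nth} is modelled on
Fuglede's description of quasi-continuous functions \cite{Fug}.

Section \ref{mre} contains the statements and the examples, and Section \ref{pm}
contains the proofs.

\section{Statement of the main results}\label{mre}

\subsection{Notations and main assumptions}

Let $\rho$ be the distance on $M$ and $i(x)$ the injectivity radius at $x$. If
$\rho(y,x)<i(x)$, then $L_{yx}:T_yM\to T_xM$ is the parallel translation along
the shortest geodesic, and $L_{yx}(z,v)=(z,L_{yx}v)$ for $z\in\R$. We write
$|E|$ for the Lebesgue measure of $E\subseteq\R$, and $\mathcal L$ and
$\mathcal B$ for the Lebesgue and Borel $\sigma$-algebras. In coordinates,
$p\cdot v$ and $\|v\|$ are the Euclidean product and norm.

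Put
\[
\E(t,x)=\big\{(z,v)\in\R\times T_xM\ \big|\ z\ge f^0(t,x,u),\ v=f(t,x,u)
\text{ for some }u\in\Gamma(t,x)\big\}.
\]
For $\Omega\subseteq\{y\mid\rho(y,x)<i(x)\}$ and $H\subseteq[0,T]\times M$, put
\begin{align*}
\E(t,x;\Omega)&=\operatorname{cl}\operatorname{co}\bigcup_{y\in\Omega\cap Q}L_{yx}\E(t,y),\\
\E_H(t,x)&=\bigcap_{0<\delta<i(x)}
\E\big(t,x;\{y\mid\rho(y,x)<\delta,\ (t,y)\notin H\}\big),
\end{align*}
where $\operatorname{cl}\operatorname{co}$ is the closed convex hull. The
Cesari-type property (A6) of \cite{DZ} implies that $\E_\emptyset(t,x)=\E(t,x)$
for a.e. $t$ and all $x\in Q$.

Next we define the width. Fix a countable atlas of $M$, and let
$\OO\subseteq[0,T]\times TM$ be relatively open. A \emph{rational polytope} is
the convex hull of a nonempty finite subset of $\mathbb Q^n$. An
\emph{$\OO$-box} $\beta=(I,B,V)$ consists of a chart of the atlas together with
\begin{itemize}
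\item a nondegenerate compact interval $I\subseteq[0,T]$ with endpoints in $T\mathbb Q$,
\item a closed ball $B$ with rational center and radius in the range of the chart,
\item a rational polytope $V$ such that $I\times B\times V\subseteq\OO$ in the
induced coordinates.
\end{itemize}
Let $\Y_\beta$ be the set of Lipschitz curves $y:I\to B$ with $\dot y(t)\in V$
a.e. Equivalently, all difference quotients of $y$ lie in $V$. Hence $\Y_\beta$
is compact for uniform convergence. Enumerate the $\OO$-boxes as
$\beta_1,\beta_2,\dots$. For a Borel set $H\subseteq[0,T]\times M$, define
\[
w_\beta(H)=\sup_{y\in\Y_\beta}\big|\{t\in I\mid(t,y(t))\in H\}\big|,
\qquad w(H)=\sum_i2^{-i}w_{\beta_i}(H),
\]
where an empty supremum or sum is $0$. We call $w(H)$ the \emph{$\OO$-width} of
$H$. It is monotone and countably subadditive. Since $w_\beta\le T$, we have
$w(H_j)\to0$ if and only if $w_\beta(H_j)\to0$ for every $\OO$-box $\beta$.

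Our assumptions are the following.
\begin{description}
\item[(B1)] $U$ is a complete separable metric space. The maps $f$ and $f^0$ and
the set $\{(t,x,u)\mid u\in\Gamma(t,x)\}$ are
$\mathcal L\otimes\mathcal B(M\times U)$-measurable.

\item[(B2)] There are $x_0\in M$ and nonnegative functions
$\ell_0,\ell_1,\ldots\in L^1(0,T)$ such that, for a.e. $t$, all $x\in Q$ and all
$u\in\Gamma(t,x)$,
\[
f^0(t,x,u)\ge\frac{N\,|f(t,x,u)|}{1+\rho(x_0,x)}-\ell_N(t),\qquad N=0,1,2,\dots.
\]

\item[(B3)] $Q$ and $S$ are closed, the projection of $S$ on the first factor is
bounded, and $h$ is lower semicontinuous and bounded below.

\item[(B4)] There is a relatively open set $\OO\subseteq[0,T]\times TM$ with the
following two properties.
\begin{description}
\item[(a)] For a.e. $t$ and all $x\in Q$,
\[
(z,v)\in\E_\emptyset(t,x)\setminus\E(t,x)\quad\Longrightarrow\quad(t,x,v)\in\OO.
\]
\item[(b)] For every $\epsilon>0$ there is a Borel set $H$ with $w(H)<\epsilon$
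such that, for a.e. $t$,
\begin{equation}\label{qc}
\E_H(t,x)=\E(t,x)\quad\text{whenever }x\in Q\text{ and }(t,x)\notin H.
\end{equation}
\end{description}
\end{description}

Two more notions are needed for the converse result. A Borel function
$a:[0,T]\times M\to[-\infty,+\infty]$ is \emph{$\OO$-quasi lower semicontinuous}
if, for every $\epsilon>0$, its restriction to the complement of some Borel set
$H$ with $w(H)<\epsilon$ is lower semicontinuous. We write $\hat a$ for the
composition of $a$ with a fixed increasing homeomorphism of $[-\infty,+\infty]$
onto $[0,1]$.

Let $\A$ be a family of Borel functions as above. An \emph{$\A$-neighborhood} of
$x$ at time $t$ is a set which contains $x$ and has the form
\[
\{y\mid\rho(y,x)<\delta,\ a_1(t,y)>q_1,\dots,a_m(t,y)>q_m\},
\]
where $0<\delta<i(x)$, $m\ge0$, $a_l\in\A$ and $q_l\in\R$. We say that (P) has
the \emph{Cesari property modulo $\A$} if, for a.e. $t$ and all $x\in Q$,
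\begin{equation}\label{cmod}
\bigcap_\Omega\E(t,x;\Omega)=\E(t,x),
\end{equation}
where $\Omega$ runs over the $\A$-neighborhoods of $x$ at time $t$. Thus the
Cesari-type property may fail, but only through downward jumps of members of
$\A$. To allow all jumps of a coefficient $a$, one puts both $a$ and $-a$ in
$\A$.

\subsection{Main results}

\begin{thm}\label{eth}
Assume (B1)--(B4) and $\mathcal P_{ad}\ne\emptyset$. Then Problem (P) has an
optimal pair. Moreover, every minimizing sequence has a subsequence whose
trajectories converge uniformly to the trajectory of an optimal pair.
\end{thm}

\begin{rem}
Theorem \ref{eth} contains \cite[Theorem 2.1]{DZ}. Indeed, assume the hypotheses
(A1)--(A6) of that paper. Then $f$ and the distance from $u$ to $\Gamma(t,x)$
are Carath\'eodory functions, so (B1) holds after a change on a null set of
times. One has $f^0\ge-K$ and $|f|\le K\rho(x_0,x)+\ell(t)$ with $\ell$
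integrable (see the proof of \cite[Lemma 3.1]{DZ}). This gives (B2) with
$\ell_N=K+N(K+\ell)$. Condition (B3) follows from (A3) and (A5), and (A6) gives
(B4) with $\OO=H=\emptyset$.

Growth conditions like (B2), and the absence of a Lipschitz condition, are
classical in $\R^n$ (see \cite{Bal,Ces83}). The new ingredient is (B4).
\end{rem}

The next theorem shows that the width cannot be replaced by a notion of
smallness which admits more coefficients.

\begin{thm}\label{nth}
Let $\OO\subseteq[0,T]\times TM$ be relatively open, and let $\A$ be an at most
countable family of Borel functions from $[0,T]\times M$ to $[-\infty,+\infty]$.
The following statements are equivalent.
\begin{description}
\item[(i)] Every $a\in\A$ is $\OO$-quasi lower semicontinuous.
\item[(ii)] Problem (P) has an optimal pair for all data
$(U,f,f^0,\Gamma,Q,S,h)$ which satisfy (B1)--(B3), condition (B4)(a) for this
$\OO$, the Cesari property modulo $\A$, and $\mathcal P_{ad}\ne\emptyset$.
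\item[(iii)] For every $a\in\A$, every $\OO$-box $\beta=(I,B,V)$ and every
sequence $y_k\to y$ in $\Y_\beta$,
\[
\lim_{k\to\infty}\int_I\big(\hat a(t,y(t))-\hat a(t,y_k(t))\big)^+dt=0.
\]
\end{description}
\end{thm}

Since (ii) does not involve the atlas, neither does (i). The following
proposition gives a way to check (B4)(b). It also shows that, for a convex
problem, (B4)(b) is precisely statement (i) for a family $\A$ obtained from the
Hamiltonian.

\begin{pro}\label{ver}
Assume (B1)--(B3), and let $\E(t,x)$ be closed and convex for a.e. $t$ and all
$x\in Q$. Let $X_1,X_2,\dots$ be continuous vector fields whose values are dense
in every $T_xM$. Put
\[
a_l(t,x)=\inf_{u\in\Gamma(t,x)}\big(f^0(t,x,u)-\langle X_l(x),f(t,x,u)\rangle\big)
\quad\text{for }x\in Q,
\]
put $a_l(t,x)=+\infty$ for $x\notin Q$, and suppose that these functions are
Borel. Then (P) has the Cesari property modulo $\{a_l\}$. Moreover, for any
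relatively open $\OO$, condition (B4)(b) holds if and only if every $a_l$ is
$\OO$-quasi lower semicontinuous.
\end{pro}

We now give two examples.

\begin{exl}\label{sponge}
Let $M=\R^n/\mathbb Z^n$ with $n\ge2$, equipped with its flat charts, and let
$T=1$. Take odd integers $m_j\ge3$, and put $d_0=1$ and $d_j=d_{j-1}/m_j$. Let
$G_j$ be the union of the closed coordinate cubes of side $d_j$ centered at the
points of $d_{j-1}(\mathbb Z+\frac12)^n$. Let $a$ be the indicator function of
the sponge $\Sigma=M\setminus\bigcup_{j\ge1}G_j$. Consider
\[
\dot y=u,\qquad|u|\le2-a(y),\qquad f^0(t,x,u)=(1+a(x))|u|^2,
\]
so that motion is faster and cheaper in the holes. \emph{This problem has an
optimal pair for all $(Q,S,h)$ satisfying (B3) and $\mathcal P_{ad}\ne\emptyset$
if and only if $\sum_j1/m_j<\infty$.}

Conditions (B1) and (B2) are clear. The map $\E$ takes two closed convex values,
the smaller one on $\Sigma$, so it has the Cesari property modulo $\{a\}$. Take
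$\OO=\{(t,x,v)\mid v\ne0\}$. Then (B4)(a) holds, because $z\ge0$ on
$\E_\emptyset(t,x)$ and $[0,\infty)\times\{0\}\subseteq\E(t,x)$.

Suppose that the series converges, and let $\beta=(I,B,V)$ be an $\OO$-box. As
$0\notin V$, there is $b\ge1$ such that
\[
|t-s|/b\le\|y(t)-y(s)\|\le b|t-s|\qquad\text{for }y\in\Y_\beta\text{ and }s,t\in I.
\]
Such a curve spends time at most $b\sqrt n\,d_j$ in one cube of $G_j$. Distinct
cubes of $G_j$ are at least $2d_{j-1}/3$ apart, so it meets at most
$1+3b/(2d_{j-1})$ of them. Hence $w_\beta([0,1]\times G_j)\le C_\beta/m_j$, and
the width of $H_l=[0,1]\times\bigcup_{j>l}G_j$ tends to $0$. Outside $H_l$, the
function $a$ equals the indicator function of the open set
$M\setminus\bigcup_{j\le l}G_j$. Thus $a$ is $\OO$-quasi lower semicontinuous,
and Theorem \ref{nth} gives an optimal pair.

Suppose that the series diverges. Consider the circles
\[
C_l=\{x_2=\dots=x_n=d_l/2\},\qquad C_\infty=\{x_2=\dots=x_n=0\}\subseteq\Sigma.
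\]
For $j>l$, the number $d_l/2$ is an odd multiple of $d_{j-1}/2$. So $C_l$ runs
through the centers of a row of cubes of $G_j$, and $C_l\cap\Sigma$ has length
at most $\prod_{j>l}(1-1/m_j)=0$. With $e_1=(1,0,\dots,0)$, take
\[
Q=C_\infty\cup\bigcup_{l\ge1}C_l,\qquad S=\{(x,x+e_1/4)\mid x\in Q\},
\qquad h(x,x')=\rho(x,C_\infty).
\]
Every admissible trajectory stays on one circle. The least cost is $1/8$ on
$C_\infty$ and $1/16+\rho(C_l,C_\infty)$ on $C_l$. The infimum $1/16$ is
therefore not attained.
\end{exl}

\begin{rem}
The holes are dense, so the Cesari-type property of \cite{DZ} fails at every
point of $\Sigma$. When the series converges, $\Sigma$ has volume
$\prod_j(1-m_j^{-n})>0$, and no change of the data on a null set restores the
property. The same summability condition appears in \cite{MTW}, where it decides
whether a planar carpet supports a $1$-Poincar\'e inequality.
\end{rem}

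In the second example the manifold is arbitrary and the medium moves.

\begin{exl}\label{waves}
Let $F_l\subseteq M$ be nonempty closed sets and let $\alpha_l:\R\to[0,1]$ be
Borel functions. Then
\[
a(t,x)=\sum_{l\ge1}2^{-l}\alpha_l\big(t-\rho(x,F_l)\big)
\]
is a superposition of waves of unit speed, whose fronts need not be smooth. For
$\lambda\ge0$, consider
\[
\dot y=u\in T_yM,\qquad f^0(t,x,u)=\max\{|u|^2,\lambda a(t,x)\}.
\]
Formally, $U=TM$, $\Gamma(t,x)=T_xM$, and $f=0$ off the graph of $\Gamma$.
Trajectories are free to travel with the fronts. \emph{If $\lambda\le1$, this
problem has an optimal pair whenever (B3) holds and
$\mathcal P_{ad}\ne\emptyset$. For every $\lambda>1$, this statement is false.}

Conditions (B1) and (B2) are clear. Parallel translation preserves norms, so the
Cesari property modulo $\{a\}$ holds, and $z\ge|v|^2$ on $\E_\emptyset(t,x)$.
For $\lambda\le1$, the latter fact gives (B4)(a) with
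$\OO=\{(t,x,v)\mid|v|<1\}$.

By Lusin's theorem, there are open sets $O_l\subseteq\R$ with
$\sum_l|O_l|<\epsilon$ such that $\alpha_l$ is continuous on $\R\setminus O_l$.
Then the restriction of $a$ to the complement of
$H=\bigcup_l\{(t,x)\mid t-\rho(x,F_l)\in O_l\}$ is continuous. The curves of an
$\OO$-box $\beta$ have speed at most some $b_\beta<1$. Along them,
$t-\rho(y(t),F_l)$ increases at rate at least $1-b_\beta$. Hence
$w_\beta(H)\le\epsilon/(1-b_\beta)$, and Theorem \ref{nth} applies.

For $\lambda>1$, take $M=Q=\R$, $T=1$ and $F_l=\{0\}$. Let every $\alpha_l$
vanish on $\{-1/k\mid k\ge1\}$ and equal $1$ elsewhere. Let
$S=\{(x,x+1)\mid0\le x\le1\}$ and $h(x,x')=|x|$. The trajectory $y(t)=t+1/k$
costs $1+1/k$. Every admissible pair costs at least
$\int_0^1\dot y^2dt+|y(0)|\ge1$, and equality in the last inequality forces
$y(t)=t$. This trajectory costs $\lambda$, so the infimum $1$ is not attained.
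\end{exl}

\section{Proof of the main results}\label{pm}

We use the following standard facts.
\begin{description}
\item[(F1)] Let $\mathcal C\subseteq\R\times\R^n$ be closed, convex and stable
under increasing the first coordinate. Suppose that
$\sigma_{\mathcal C}(p)=\sup_{(z,v)\in\mathcal C}(p\cdot v-z)<+\infty$ for all
$p$. Then, for every dense set $P\subseteq\R^n$,
\[
\mathcal C=\{(z,v)\mid p\cdot v-z\le\sigma_{\mathcal C}(p)\ \ \forall\,p\in P\}.
\]
This is trivial for $\mathcal C=\emptyset$. Otherwise it follows from the
Fenchel--Moreau theorem and the continuity of the finite convex function
$\sigma_{\mathcal C}$.

\item[(F2)] (\cite[Theorem III.22]{CV}) Let $U$ be a complete separable metric
space. A set in $\mathcal L\otimes\mathcal B(U)$ whose $t$-sections are nonempty
for a.e. $t$ admits a measurable selection, defined for a.e. $t$.

\item[(F3)] (\cite{Eke}) Let $m$ be continuous and bounded above on a nonempty
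complete metric space $(\mathcal G,d)$, and let $\epsilon>0$. Then there is
$\phi_0\in\mathcal G$ with $m(\phi)\le m(\phi_0)+\epsilon\,d(\phi,\phi_0)$ for
all $\phi\in\mathcal G$.

\item[(F4)] (\cite{Fan}) Let $\mathcal X$ be a nonempty compact convex subset of
a Hausdorff topological vector space, and let $\mathcal G$ be a nonempty convex
set. Suppose that $F:\mathcal X\times\mathcal G\to\R$ is concave and upper
semicontinuous in the first variable and convex in the second. Then
$\inf_{\mathcal G}\sup_{\mathcal X}F=\sup_{\mathcal X}\inf_{\mathcal G}F$.
\end{description}

The first two lemmas allow us to apply the width to pieces of arbitrary curves.

\begin{lem}\label{ext}
Work in a chart of the atlas, and let $V$ be a rational polytope with
$\{(t_0,\bar x)\}\times V\subseteq\OO$. Then there are $r_0>0$ and an $\OO$-box
$\beta$ with the following property. Let
$\emptyset\ne D\subseteq[0,T]\cap[t_0-r_0,t_0+r_0]$, and let $y:D\to\R^n$
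satisfy
\[
\|y(t)-\bar x\|\le r_0\quad(t\in D),\qquad
\frac{y(t)-y(s)}{t-s}\in V\quad(s,t\in D,\ s<t).
\]
Then $y$ is the restriction of a curve in $\Y_\beta$.
\end{lem}

\begin{proof}
Since $V$ is compact and $\OO$ is open, there is an $\OO$-box $\beta=(I,B,V)$ in
which $I$ is a neighborhood of $t_0$ in $[0,T]$ and $B$ contains the closed ball
of some radius $2r>0$ about $\bar x$. Shrink $I$ so that
$|I|\max_{v\in V}\|v\|\le r$. Choose $r_0\in(0,r]$ with
$[0,T]\cap[t_0-r_0,t_0+r_0]\subseteq I$.

The map $y$ is Lipschitz, so it extends continuously to $\overline D$. Extend it
affinely across the gaps of $\overline D$, and with a fixed velocity from $V$ on
the two remaining end intervals of $I$. Every increment of the extension is a
sum of at most three increments whose difference quotients lie in $V$. By
convexity, all its difference quotients lie in $V$. The extension stays within
$2r$ of $\bar x$, so it belongs to $\Y_\beta$.
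\end{proof}

\begin{lem}\label{null}
Let $Z$ be a Borel set with $w(Z)=0$, and let $y:[0,T]\to M$ be absolutely
continuous. Then the set $A$ of those $t\in(0,T)$ for which $(t,y(t))\in Z$,
$\dot y(t)$ exists and $(t,y(t),\dot y(t))\in\OO$ has measure zero.
\end{lem}

\begin{proof}
For $t\in A$, choose a chart of the atlas at $y(t)$ and a rational polytope $V$
with $\dot y(t)\in\operatorname{int}V$ and $\{(t,y(t))\}\times V\subseteq\OO$.
Then choose $m\in\mathbb N$ such that, for $0<|s-t|<1/m$, the point $y(s)$ lies
in the chart and $(y(s)-y(t))/(s-t)\in V$.

There are countably many possible choices, so it suffices to consider the set
$A'$ of points which share the same chart, $V$ and $m$. Let $t_0\in A'$. For
small $r$, Lemma \ref{ext} applies to the restriction of $y$ to
$D=A'\cap(t_0-r,t_0+r)$. Hence $D\subseteq\{t\mid(t,\tilde y(t))\in Z\}$ for
some $\OO$-box $\beta$ and some $\tilde y\in\Y_\beta$, and so $D$ is null.
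Countably many such sets $D$ cover $A'$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{eth}.} We proceed in five steps.

\medskip
\emph{Step 1. Compactness.}
Let $(u_k(\cdot),y_k(\cdot))$ be a minimizing sequence, and put
$z_k(t)=f^0(t,y_k(t),u_k(t))$. Since $z_k\ge-\ell_0$ and $h$ is bounded below,
$C_0=\sup_k\int_0^T|z_k|\,dt$ is finite. By (B2),
\[
\frac d{dt}\ln\big(1+\rho(x_0,y_k(t))\big)\le z_k(t)+\ell_1(t)\quad\text{a.e.}
\]
Together with (B3), this gives a constant $R$ with $1+\rho(x_0,y_k(t))\le R$ for
all $k$ and $t$. As $M$ is complete, the curves lie in one compact set. For
every measurable $E\subseteq[0,T]$ and $N\ge1$, (B2) also gives
\[
\int_E|\dot y_k|\,dt\le\frac RN\Big(C_0+\int_E\ell_N\,dt\Big).
\]
Hence the speeds $|\dot y_k|$ are uniformly integrable. After passing to a
subsequence, $y_k$ converges uniformly to an absolutely continuous curve
$\bar y$. This curve lies in $Q$, and $(\bar y(0),\bar y(T))\in S$.

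We may also assume that the measures $z_k\,dt$ converge weakly$^*$ to a measure
$\mu$ on $[0,T]$. Let $\bar z$ be the density of its absolutely continuous part.
Since $z_k+\ell_0\ge0$, the singular part of $\mu$ is nonnegative, and
\begin{equation}\label{mu}
\int_0^T\bar z\,dt\le\lim_{k\to\infty}\int_0^Tz_k\,dt,\qquad
\limsup_{k\to\infty}\int_Iz_k\,dt\le\mu(I)
\end{equation}
for every compact interval $I\subseteq[0,T]$.

Property \eqref{qc} persists when $H$ is enlarged. Indeed, $\E_H$ decreases, and
it contains $\E(t,x)$ whenever $x\in Q$ and $(t,x)\notin H$. Apply (B4)(b) with
$\epsilon=2^{-l}$ and take the union over $l\ge j$. We obtain Borel sets
$H_1\supseteq H_2\supseteq\cdots$ which satisfy \eqref{qc} and $w(H_j)\to0$. Put
\[
A_{kj}=\{t\mid(t,y_k(t))\in H_j\}.
\]
In Steps 2--4 we prove that
\begin{equation}\label{goal}
(\bar z(t),\dot{\bar y}(t))\in\E(t,\bar y(t)),\quad\text{a.e. }t\in[0,T].
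\end{equation}

\medskip
\emph{Step 2. Localization.}
It suffices to prove \eqref{goal} on a compact interval $I_0$ on which $\bar y$
stays in one chart of the atlas. We use these coordinates and discard finitely
many indices $k$. Then $y_k(I_0)$ lies in a fixed compact subset of the chart,
and $v_k(t)=L_{y_k(t)\bar y(t)}\dot y_k(t)$ is defined. The matrices of these
parallel translations tend uniformly to the identity, so
\begin{equation}\label{par}
\int_{I_0}\|v_k-\dot y_k\|\,dt\to0.
\end{equation}
For every $p\in\R^n$ there is $N$ such that, at every $t\in I_0$ where (B2)
holds,
\begin{equation}\label{gr}
p\cdot v-z\le\ell_N(t)-|v|
\end{equation}
for all $(z,v)\in L_{x\bar y(t)}\E(t,x)$ with $x\in Q$ and
$\rho(x,\bar y(t))<\min\{1,i(\bar y(t))\}$. We may assume that this applies to
$(z_k(t),v_k(t))$ for all $k$ and a.e. $t\in I_0$.

For $p\in\mathbb Q^n$, define
\[
\sigma(t,p)=\limsup_{k\to\infty}\big(p\cdot v_k(t)-z_k(t)\big).
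\]
Let $\sigma_j(t,p)$ be the same upper limit, taken only over those $k$ with
$t\notin A_{kj}$. It is $-\infty$ if there are only finitely many such $k$.
These functions are measurable in $t$, and $\sigma_j$ increases with $j$ to a
limit $\sigma_\infty\le\sigma$. By \eqref{gr} and Fatou's lemma,
$\sigma(\cdot,p)\in L^1(I_0)$. By \eqref{par}, \eqref{gr} and the reverse Fatou
lemma, for every $q\in\R$, every $j$ and every interval $I\subseteq I_0$,
\begin{align}
\limsup_{k\to\infty}\int_I(p\cdot\dot y_k-z_k-q)^+dt
&\le\int_I(\sigma(t,p)-q)^+dt,\label{f1}\\
\limsup_{k\to\infty}\int_{I\setminus A_{kj}}(p\cdot\dot y_k-z_k-q)^+dt
&\le\int_I(\sigma_\infty(t,p)-q)^+dt.\label{f2}
\end{align}

Almost every interior point $t_0$ of $I_0$ has all of the following properties.
\begin{itemize}
\item At $t_0$, the conditions (B2) and (B4)(a) hold, \eqref{qc} holds for every
$H_j$, and \eqref{se} and \eqref{cons} hold for every $k$.
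\item $\bar y$ is differentiable at $t_0$, and
$\mu([t_0,t_0+r])=r\bar z(t_0)+o(r)$.
\item $t_0$ is a Lebesgue point of $\sigma(\cdot,p)$ and of
$(\sigma_\infty(\cdot,p)-q)^+$ for all $p\in\mathbb Q^n$ and $q\in\mathbb Q$.
\item If $(t_0,\bar y(t_0),\dot{\bar y}(t_0))\in\OO$, then
$(t_0,\bar y(t_0))\notin\bigcap_jH_j$. This follows from Lemma \ref{null}.
\end{itemize}
Fix such a point, and write $\bar x=\bar y(t_0)$, $\bar v=\dot{\bar y}(t_0)$ and
$\sigma(p)=\sigma(t_0,p)$. Put
\[
\mathcal C=\{(z,v)\mid p\cdot v-z\le\sigma(p)\ \ \forall\,p\in\mathbb Q^n\}.
\]
We claim that
\begin{equation}\label{inC}
(\bar z(t_0),\bar v)\in\mathcal C\subseteq\E_\emptyset(t_0,\bar x).
\end{equation}
Use \eqref{mu} and \eqref{f1} with $I=[t_0,t_0+r]$ and $q=\sigma(p)$. This gives
\[
p\cdot(\bar y(t_0+r)-\bar x)-\mu(I)-r\sigma(p)\le o(r),
\]
which proves the first relation. For the second, let $\delta>0$ be small and put
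$\mathcal C_\delta=\E(t_0,\bar x;\{x\mid\rho(x,\bar x)<\delta\})$. By
\eqref{gr}, this set satisfies the hypotheses of (F1). It contains
$(z_k(t_0),v_k(t_0))$ for large $k$, so
$\sigma(p)\le\sigma_{\mathcal C_\delta}(p)$. Thus
$\mathcal C\subseteq\mathcal C_\delta$, and \eqref{inC} follows.

\medskip
\emph{Step 3. A convex set of velocities inside $\OO$.}
Suppose, for a contradiction, that $(\bar z(t_0),\bar v)\notin\E(t_0,\bar x)$.
By \eqref{inC} and (B4)(a), we have $(t_0,\bar x,\bar v)\in\OO$. So, for all
large $j$, $(t_0,\bar x)\notin H_j$ and $\E(t_0,\bar x)=\E_{H_j}(t_0,\bar x)$.
In particular, $\E(t_0,\bar x)$ is closed and convex (possibly empty). By (F1),
there are $p\in\mathbb Q^n$, $q\in\mathbb Q$ and $\kappa>0$ such that
\begin{equation}\label{sep}
p\cdot v-z\le q\quad\forall\,(z,v)\in\E(t_0,\bar x),\qquad
p\cdot\bar v-\bar z(t_0)=q+2\kappa.
\end{equation}
These are fixed from now on. We have
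\begin{equation}\label{sinf}
\sigma_\infty(t_0,p)\le q.
\end{equation}
Otherwise $\sigma_j(t_0,p)>q$ for some large $j$. Along a subsequence which
realizes this upper limit, $(z_k(t_0),v_k(t_0))$ is bounded by \eqref{gr}. Any
of its cluster points lies in $\E_{H_j}(t_0,\bar x)=\E(t_0,\bar x)$ and violates
\eqref{sep}.

Now consider
\begin{align*}
W&=\{v\mid(p\cdot v-q-\kappa,\,v)\in\mathcal C\}\\
&=\{v\mid(p'-p)\cdot v\le\sigma(p')-q-\kappa\ \ \forall\,p'\in\mathbb Q^n\}.
\end{align*}
This set is closed and convex, and it contains $\bar v$. It is bounded, as one
sees by taking $p'=p\pm e_l$, where $e_1,\dots,e_n$ is the standard basis. For
$v\in W$, the point $(p\cdot v-q-\kappa,v)$ lies in
$\E_\emptyset(t_0,\bar x)\setminus\E(t_0,\bar x)$ by \eqref{inC} and
\eqref{sep}. Hence (B4)(a) gives $\{(t_0,\bar x)\}\times W\subseteq\OO$.

Since $W$ is compact and convex, there is a rational polytope $V$ with
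$W\subseteq\operatorname{int}V$ and $\{(t_0,\bar x)\}\times V\subseteq\OO$. Let
$r_0$ and $\beta$ be given by Lemma \ref{ext}. There are a number $\eta>0$ and a
finite set $P\subseteq\mathbb Q^n$, containing $p$ and all $p\pm e_l$, such that
\begin{equation}\label{fin}
\{v\mid(p'-p)\cdot v\le\sigma(p')-q-\kappa+\eta\ \ \forall\,p'\in P\}\subseteq V.
\end{equation}
Indeed, as $P$ and $\eta$ vary, the sets on the left form a downward directed
family of compact sets with intersection $W$.

\medskip
\emph{Step 4. The record times.}
Put $c=\sigma(p)-q$, which is positive by \eqref{inC} and \eqref{sep}, and put
$\Lambda=1+c/\eta$. Define the gain $\gamma_k$ and the error $\theta_k$ by
\[
\gamma_k=p\cdot\dot y_k-z_k-q,\qquad
\theta_k=\sum_{p'\in P}\big(p'\cdot\dot y_k-z_k-\sigma(p')\big)^+.
\]
Since $p\in P$, we have $\gamma_k\le c+\theta_k$. Let $r\in(0,r_0)$ be so small
that $I=[t_0,t_0+r]\subseteq I_0$ and $\|\bar y-\bar x\|<r_0$ on $I$. Set
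\[
\varphi_k(t)=\int_{t_0}^t(\gamma_k-\kappa-\Lambda\theta_k)\,ds,\qquad
D_k=\Big\{t\in I\ \Big|\ \varphi_k(t)=\max_{[t_0,t]}\varphi_k\Big\}.
\]
Then $D_k$ is compact, $t_0\in D_k$, and
\begin{equation}\label{der}
\dot\varphi_k\le\min\{c,\gamma_k\}\quad\text{a.e. on }I.
\end{equation}

Let $s<t$ belong to $D_k$, and denote by $[\,\cdot\,]$ the mean value over
$[s,t]$. From $\varphi_k(t)\ge\varphi_k(s)$ we get
\[
\kappa+\Lambda[\theta_k]\le[\gamma_k]\le c+[\theta_k].
\]
Thus $[\gamma_k]\ge\kappa$ and $[\theta_k]\le\eta$. For every $p'\in P$, it
follows that
\[
(p'-p)\cdot[\dot y_k]=[p'\cdot\dot y_k-z_k]-[\gamma_k]-q
\le\sigma(p')+\eta-\kappa-q.
\]
By \eqref{fin}, the difference quotient $(y_k(t)-y_k(s))/(t-s)=[\dot y_k]$ lies
in $V$. For large $k$, Lemma \ref{ext} therefore applies to the restriction of
$y_k$ to $D_k$, and
\begin{equation}\label{wid}
|D_k\cap A_{kj}|\le w_\beta(H_j)\quad\text{for all }j.
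\end{equation}

The function $\varphi_k$ attains its maximum over $I$ at the point $\max D_k$.
It takes equal values at the two ends of each gap of $D_k$, since otherwise the
first time at which it reaches an intermediate value would belong to $D_k$.
Hence $\max_I\varphi_k=\int_{D_k}\dot\varphi_k\,dt$. By \eqref{der} and
\eqref{wid},
\[
\varphi_k(t_0+r)\le\int_{D_k}\dot\varphi_k\,dt
\le c\,w_\beta(H_j)+\int_{I\setminus A_{kj}}\gamma_k^+\,dt.
\]
Let $k\to\infty$, using \eqref{f2}, and then let $j\to\infty$. By \eqref{sinf}
and the choice of $t_0$, we obtain
\begin{equation}\label{up}
\limsup_{k\to\infty}\varphi_k(t_0+r)\le\int_I(\sigma_\infty(t,p)-q)^+dt=o(r)
\quad\text{as }r\to0.
\end{equation}
On the other hand, \eqref{mu}, \eqref{f1} and \eqref{sep} give
\begin{align*}
\liminf_{k\to\infty}\varphi_k(t_0+r)
&\ge p\cdot(\bar y(t_0+r)-\bar x)-\mu(I)-(q+\kappa)r\\
&\qquad-\Lambda\sum_{p'\in P}\int_I\big(\sigma(t,p')-\sigma(p')\big)^+dt\\
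&=\kappa r+o(r).
\end{align*}
For small $r$ this contradicts \eqref{up}. Thus \eqref{goal} holds.

\medskip
\emph{Step 5. The optimal control.}
By (B1), the set
\[
\big\{(t,u)\ \big|\ u\in\Gamma(t,\bar y(t)),\ f(t,\bar y(t),u)=\dot{\bar y}(t),\
f^0(t,\bar y(t),u)\le\bar z(t)\big\}
\]
belongs to $\mathcal L\otimes\mathcal B(U)$. By \eqref{goal}, almost all its
$t$-sections are nonempty. Let $\bar u(\cdot)$ be a selection given by (F2).
Since $-\ell_0\le f^0(\cdot,\bar y,\bar u)\le\bar z$, the pair
$(\bar u(\cdot),\bar y(\cdot))$ is admissible. By \eqref{mu} and (B3),
\[
J(\bar u,\bar y)\le\lim_{k\to\infty}\int_0^Tz_k\,dt
+\liminf_{k\to\infty}h(y_k(0),y_k(T))=\inf_{\mathcal P_{ad}}J.
\]
Hence this pair is optimal. \qed

\medskip
The next lemma converts the existence of minimizers into lower semicontinuity.
For an $\OO$-box $\beta=(I,B,V)$ and a bounded Borel function $b$ on
$I\times B$, write
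\[
J_b(y)=\int_Ib(t,y(t))\,dt,\qquad y\in\Y_\beta.
\]

\begin{lem}\label{ek}
Let $\Y_\beta\ne\emptyset$ and let $b:I\times B\to[0,1]$ be Borel. Suppose that
$J_{b+\phi}$ attains its minimum on $\Y_\beta$ for every continuous
$\phi:I\times B\to[0,\infty)$. Then $J_b$ is lower semicontinuous on $\Y_\beta$.
\end{lem}

\begin{proof}
Fix $\bar y\in\Y_\beta$ and $\epsilon>0$, and let $\underline J$ be the lower
limit of $J_b$ along some sequence converging to $\bar y$. Let $\mathcal G$ be
the set of continuous functions $\phi\ge0$ on $I\times B$ which vanish on the
graph of $\bar y$. It is complete for the uniform distance. The function
$m(\phi)=\min J_{b+\phi}$ is Lipschitz on $\mathcal G$. It satisfies
$m\le\underline J$, because $J_\phi$ is continuous and vanishes at $\bar y$. By
(F3), there is $\phi_0\in\mathcal G$ with
\[
m(\phi_0+\phi)\le m(\phi_0)+\epsilon\max\phi\quad\forall\,\phi\in\mathcal G.
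\]

For $k\ge1$, let $\phi_k(t,x)=\min\{1,k\|x-\bar y(t)\|\}$, and let $y_k$
minimize $J_{b+\phi_0+\phi_k/k}$. Then
\[
m(\phi_0)+\frac1kJ_{\phi_k}(y_k)\le J_{b+\phi_0}(y_k)+\frac1kJ_{\phi_k}(y_k)
\le m(\phi_0)+\frac\epsilon k.
\]
Hence $J_{\phi_k}(y_k)\le\epsilon$ and $J_{b+\phi_0}(y_k)\to m(\phi_0)$. Along a
subsequence, $y_k\to y^*\in\Y_\beta$. Since $\phi_l\le\phi_k$ for
$1\le l\le k$, we have $J_{\phi_l}(y^*)\le\epsilon$ for all $l\ge1$. Letting
$l\to\infty$ gives $|\{t\mid y^*(t)\ne\bar y(t)\}|\le\epsilon$.

Put $\phi^*(t,x)=\|x-y^*(t)\|$. The above subsequence shows that the infimum of
$J_{b+\phi_0+\phi^*}$ is $m(\phi_0)$. By hypothesis this infimum is attained. A
minimizer must satisfy $J_{\phi^*}=0$, so it is $y^*$. Therefore
$J_b(y^*)\le m(\phi_0)\le\underline J$, and
\[
J_b(\bar y)\le J_b(y^*)+\epsilon\le\underline J+\epsilon.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{nth}.} We prove three implications.

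\medskip
\emph{Step 1. (i) implies (ii).}
Let $\epsilon>0$. By countable subadditivity, there is one Borel set $H$ with
$w(H)<\epsilon$ such that every member of $\A$ has a lower semicontinuous
restriction to the complement of $H$. If $(t,x)\notin H$, then every
$\A$-neighborhood of $x$ at time $t$ contains
$\{y\mid\rho(y,x)<\delta,\ (t,y)\notin H\}$ for small $\delta$. So \eqref{cmod}
implies \eqref{qc}. Thus (B4)(b) holds, and Theorem \ref{eth} applies.

\medskip
\emph{Step 2. (ii) implies (iii).}
Fix $a\in\A$ and an $\OO$-box $\beta=(I,B,V)$ with $\Y_\beta\ne\emptyset$. Take
continuous functions $c:I\to[0,1]$ and $\phi:I\times B\to[0,\infty)$, and put
$b(t,x)=\min\{\hat a(t,x),c(t)\}$. Consider (P) with $U=V$, $\Gamma\equiv V$,
$Q=B$, $S=B\times B$ and $h=0$. In the coordinates of the box, let
\[
f(t,x,u)=u,\qquad f^0(t,x,u)=b(t,x)+\phi(t,x)\qquad\text{for }(t,x)\in I\times B,
\]
and let $f$ and $f^0$ vanish elsewhere. Conditions (B1)--(B3) hold. The
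admissible trajectories are the curves of $\Y_\beta$, extended by constants.

For $t\notin I$ we have $\E_\emptyset(t,x)=\E(t,x)=[0,\infty)\times\{0\}$. For
$(t,x)\in I\times B$ we have
\[
\E(t,x)=[b(t,x)+\phi(t,x),\infty)\times V.
\]
Since $V$ is compact and convex and $L_{yx}$ tends to the identity as $y\to x$,
all velocities in $\E_\emptyset(t,x)$ lie in $V$. This gives (B4)(a). Moreover,
for each $\epsilon>0$, we have $(b+\phi)(t,y)\ge(b+\phi)(t,x)-\epsilon$ for all
$y\in B$ in a suitable $\A$-neighborhood of $x$. This gives \eqref{cmod}.

By (ii) and Lemma \ref{ek}, $J_b$ is lower semicontinuous on $\Y_\beta$. Let
$y_k\to y$ in $\Y_\beta$, and write $\alpha(t)=\hat a(t,y(t))$ and
$\alpha_k(t)=\hat a(t,y_k(t))$. Then
\[
\int_I(\alpha-\alpha_k)^+dt=\int_I\big(\alpha-\min\{\alpha_k,\alpha\}\big)dt
\le J_b(y)-J_b(y_k)+2\int_I|\alpha-c|\,dt.
\]
So the upper limit of the left side is at most $2\int_I|\alpha-c|\,dt$. This can
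be made arbitrarily small by the choice of $c$, which proves (iii).

\medskip
\emph{Step 3. (iii) implies (i).}
There is nothing to prove if $\OO=\emptyset$. Otherwise fix $a\in\A$ and put
$b=\hat a$. By (iii), $J_b$ is lower semicontinuous on each compact metric space
$\Y_{\beta_i}$. Hence there are continuous functions $\psi_m$ on the disjoint
union of these spaces which increase pointwise to $J_b$.

Fix $m$, and let $\Y^m$ be the disjoint union of
$\Y_{\beta_1},\dots,\Y_{\beta_m}$. Let $\mathcal G$ be the set of continuous
functions from $[0,T]\times M$ to $[0,1]$. For $\phi\in\mathcal G$ and
$y\in\Y^m$, put
\[
\Phi_\phi(y)=J_{(\phi-b)^+}(y)+\big(\psi_m(y)-J_\phi(y)\big)^+.
\]
This function is convex in $\phi$. By (iii), it is upper semicontinuous in $y$.
Since $\psi_m\le J_b$, it satisfies $0\le\Phi_\phi\le J_{|\phi-b|}$.

If $\mathbb P$ is a Borel probability measure on $\Y^m$, then
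\[
\int J_{|\phi-b|}\,d\mathbb P=\int|\phi-b|\,d\nu,\qquad\text{where}\quad
\nu(E)=\int\big|\{t\mid(t,y(t))\in E\}\big|\,d\mathbb P(y).
\]
Here $\nu$ is a finite Borel measure on $[0,T]\times M$, so $b$ can be
approximated in $L^1(\nu)$ by members of $\mathcal G$. Thus
$\inf_\phi\int\Phi_\phi\,d\mathbb P=0$ for every $\mathbb P$. Apply (F4) to
$F(\mathbb P,\phi)=\int\Phi_\phi\,d\mathbb P$ on the weakly$^*$ compact set of
all such $\mathbb P$. We obtain $\phi_m\in\mathcal G$ with
\begin{equation}\label{mm}
\Phi_{\phi_m}(y)\le4^{-m}\quad\forall\,y\in\Y^m.
\end{equation}
If $\Y^m$ is empty, take $\phi_m=0$.

Let $E_m=\{\phi_m>b+2^{-m}\}$. By \eqref{mm} and Chebyshev's inequality,
$w_{\beta_i}(E_m)\le2^{-m}$ for $i\le m$. Hence $w(E_m)\le(1+T)2^{-m}$.
Moreover, for $y\in\Y_{\beta_i}$ and $m\ge i$,
\[
J_{|\phi_m-b|}(y)=2J_{(\phi_m-b)^+}(y)+J_b(y)-J_{\phi_m}(y)
\le2\cdot4^{-m}+J_b(y)-\psi_m(y),
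\]
and the right side tends to $0$. So a subsequence of $\phi_m(t,y(t))$ converges
to $b(t,y(t))$ for a.e. $t$. Consequently, the Borel set
$Z=\{\limsup_m\phi_m<b\}$ has width zero.

Outside $H_j=Z\cup\bigcup_{m\ge j}E_m$, we have
\[
b=\sup_{m\ge j}\,(\phi_m-2^{-m}),
\]
and the right side is lower semicontinuous. Since $w(H_j)\to0$, this proves (i).
\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{ver}.}
Fix a time $t$ at which the hypotheses hold, a point $x\in Q$ and an index $l$.
By (B2), there is a constant $C$ such that, for $y\in Q$ near $x$ and
$(z,v)\in\E(t,y)$,
\begin{equation}\label{co}
s:=z-\langle X_l(y),v\rangle\ge|v|-C.
\end{equation}
Put $\omega(y)=|L_{yx}X_l(y)-X_l(x)|$, which tends to $0$ as $y\to x$. If
$\omega(y)\le1$ and $a_l(t,y)>q$, then \eqref{co} gives
\[
z-\langle X_l(x),L_{yx}v\rangle\ge s-\omega(y)(s+C)\ge(1-\omega(y))q-C\omega(y).
\]
Let $q$ range over the real numbers below $a_l(t,x)$. It follows that every
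$(z,v)$ in the left side of \eqref{cmod}, with $\A=\{a_l\}$, satisfies
$z-\langle X_l(x),v\rangle\ge a_l(t,x)$ for all $l$. By (F1), it belongs to
$\E(t,x)$. The opposite inclusion is trivial, so (P) has the Cesari property
modulo $\{a_l\}$.

If every $a_l$ is $\OO$-quasi lower semicontinuous, then Step 1 of the proof of
Theorem \ref{nth} gives (B4)(b).

Conversely, assume (B4)(b), and let $H$ satisfy \eqref{qc}. We claim that, for
a.e. $t$, the restriction of $a_l(t,\cdot)$ to $\{x\mid(t,x)\notin H\}$ is lower
semicontinuous. Let $x_k\to x$ in this set, with $a_l(t,x_k)<q$ for some
$q\in\R$. Then $x_k\in Q$, and hence $x\in Q$. Choose $(z_k,v_k)\in\E(t,x_k)$
with $z_k-\langle X_l(x_k),v_k\rangle<q$. By \eqref{co}, the sequence
$(z_k,L_{x_kx}v_k)$ is bounded. Its cluster points lie in $\E_H(t,x)=\E(t,x)$,
so $a_l(t,x)\le q$. This proves the claim.

Now let $\beta=(I,B,V)$ be an $\OO$-box and let $y_k\to y$ in $\Y_\beta$. The
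times at which $(t,y(t))\in H$ or $(t,y_k(t))\in H$ form a set of measure at
most $2w_\beta(H)$. On the remaining times we use the claim and dominated
convergence. This gives
\[
\limsup_{k\to\infty}\int_I\big(\hat a_l(t,y(t))-\hat a_l(t,y_k(t))\big)^+dt
\le2w_\beta(H).
\]
The right side can be made arbitrarily small. Hence statement (iii) of Theorem
\ref{nth} holds for $\{a_l\}$, and every $a_l$ is $\OO$-quasi lower
semicontinuous. \qed

\end{document}
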